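\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\supp}{supp}

\title{An exact cutting plane method that solves random\\
$p$-dispersion-sum problems efficiently in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiers, Bui and Loxton proved that tangent cuts solve the $p$-dispersion-sum
problem in finitely many iterations. They also found that the method breaks
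down on random instances with many coordinates, and asked whether this can be
prevented. We show that it can. We precede their method by a local search and
a few cuts, each obtained from one eigenvalue. The resulting algorithm is exact
on every instance. For $n$ uniform random points in a cube of any dimension
$s\ge2$, with $p$ proportional to $n$, it needs only a bounded number of
tangent cuts and $O(n^2s+n^3\log n)$ operations, with any prescribed
probability below one. The bound on the number of tangent cuts depends on
neither $n$ nor $s$. On the same instances, the original method generates all
$\binom np$ possible cuts when $s$ is large.

\medskip\noindent
\textbf{Keywords:} $p$-dispersion problem, cutting planes, variable fixing,
probabilistic analysis
\end{abstract}

\section{Introduction}\label{intro}

Selecting a widely spread subset of a given collection is a basic task in
facility location, breeding and information retrieval. One of the oldest models
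for it measures spread by the total distance between the selected elements
\citep{Kuby}. Let $v_1,\dots,v_n\in\R^s$, let $r\in(0,2]$ and $1\le p<n$, and
let $Q$ be the matrix with entries $q_{ij}=\norm{v_i-v_j}^r$, where the norm is
Euclidean. The $p$-dispersion-sum problem is
\begin{equation}\tag{PDSP}\label{pdsp}
\max\ f(x)=\tfrac12\ang{Qx,x}\quad\text{s.t.}\quad
x\in K:=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^nx_i=p\Big\}.
\end{equation}
It is strongly NP-hard, already for $r=2$ \citep{Eremeev}.

Early exact methods used linear reformulations \citep{Kuo} or branch and bound
\citep{Pisinger,Marti}. \citet{SBL22} observed that the tangent planes of $f$
are valid cuts on $K$, although $f$ is not concave. Their main result
(Theorem~1 there) is that the associated cutting plane method reaches an optimal
solution in finitely many steps. The proof shows that no point is visited
twice, which bounds the number of cuts by $\binom np$. In their experiments,
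random planar instances with $n=2000$ needed fewer than forty cuts on average,
whereas instances with $n=50$ and many coordinates needed thousands. They left
open whether this dependence on $s$ can be removed.

The method has since been extended to general constraints \citep{BSL24} and to
other nonlinear objectives \citep{BLL25}. The closest work to ours is that of
\citet{SBL25}, who address large $s$ by partitioning the coordinates and
approximating each part of the objective separately. They prove that this
method converges. \citet{BDM25} use a local solver to choose better points at
which to cut. To our knowledge, none of these papers gives a polynomial bound
for \eqref{pdsp} on random instances. Local search is known to give a
polynomial-time approximation scheme \citep{CEZ}, but it does not certify
optimality. For random points and $r=2$, \citet{Cunden} study the limiting
optimal value and the shape of the solution by mean-field and replica methods.

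This paper replaces finite convergence by a bound that is uniform in $n$ and
$s$. Our algorithm computes a local optimum, fixes variables by means of what
we call \emph{spectral cuts}, and then runs the method of \citet{SBL22}. It is
exact for every instance of \eqref{pdsp}. Suppose now that the locations are
independent and uniform in a cube, that $s\ge2$ and $1\le r\le2$, and that
$\alpha n\le p\le(1-\alpha)n$. This is the natural model of the experiments
mentioned above. We prove that for each $\delta>0$ there is a constant
$M=M(\alpha,\delta)$ such that, with probability at least $1-\delta$, the
algorithm finds an optimal solution and proves its optimality using at most
\[
2\log^*s+M\ \text{ spectral cuts}\qquad\text{and}\qquad M\ \text{ tangent cuts}.
\]
Here $\log^*$ is the iterated logarithm. No relation between $s$ and $n$ is
assumed. The integer subproblems have at most $M$ free variables, so the total
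running time is polynomial as well. The modification is needed: for
$s\ge200n^4\log n$, the original method generates exactly $\binom np$ cuts with
high probability.

Several ingredients are classical. Changing the diagonal of a binary quadratic
goes back to \citet{Hammer}, and was developed by \citet{Billionnet}.
\citet{Beck} certify optimality of a binary point by an eigenvalue condition,
and \citet{Helmberg} fixes variables using semidefinite bounds. A small
\emph{core} of variables with small reduced cost is the usual explanation for
the tractability of random linear binary programs \citep{Balas,Dyer,Dey}. Our
leave-out arguments are in the spirit of \citet{Beier} and of the cavity method
\citep{Mezard}. The new difficulty is that the variables in the core interact,
and the core is itself determined by these interactions. Most of our proof
consists in showing that the locations in the core nevertheless have a Gram
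matrix like that of an independent sample.

Section~\ref{method} presents the algorithm and proves its exactness in
Theorem~\ref{exact}. Section~\ref{random} contains the probabilistic estimates.
Section~\ref{complexity} derives from them the main result, Theorem~\ref{main}.

\section{Cutting Plane Methodology}\label{method}

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.
Logarithms are natural and matrix norms are operator norms. A subscript
$I\subset[n]$ on a matrix denotes a principal submatrix. For $T\subset[n]$, put
\[
Z_T:=\Big\{z\in\R^n:\ \sum_iz_i=0,\ \ z_i=0\text{ for }i\notin T\Big\}.
\]
By a theorem of \citet{Schoenberg}, $\ang{Qz,z}\le0$ for all $z\in Z_{[n]}$.
Hence the tangent plane $h(x,y):=f(y)+\ang{Qy,x-y}$ satisfies
\begin{equation}\label{tangent}
h(x,y)-f(x)=-\tfrac12\ang{Q(x-y),x-y}\ge0,\qquad x,y\in K.
\end{equation}
Algorithm~\ref{A1} is the method of \citet{SBL22}, stated for a subset $K'$ of
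$K$. Each point $a\in A$ contributes the \emph{tangent cut} $\theta\le h(x,a)$.

\begin{algorithm}[ht]
\caption{Tangent cutting plane method on $K'\subset K$, started at $x^0\in K'$.}
\label{A1}
$A\leftarrow\{x^0\}$, $\mathrm{LB}\leftarrow f(x^0)$\;
\While{some $x\in K'$ and $\theta>\mathrm{LB}$ satisfy $\theta\le h(x,a)$ for all $a\in A$}{
$A\leftarrow A\cup\{x\}$, $\mathrm{LB}\leftarrow\max\{\mathrm{LB},f(x)\}$\;}
Return a point of $A$ with value $\mathrm{LB}$\;
\end{algorithm}

A tangent cut discards the whole quadratic term in \eqref{tangent}. We shall
give up half of the linear term in exchange for a better estimate of the
quadratic term. For $y\in K$, define a threshold and \emph{reduced costs} by
\begin{equation}\label{reduced}
\lambda(y):=\tfrac12\Big(\min_{y_i=1}(Qy)_i+\max_{y_i=0}(Qy)_i\Big),\qquad
d_i(y):=(2y_i-1)\big((Qy)_i-\lambda(y)\big).
\end{equation}
Let $K_T(y):=\{x\in K: x_i=y_i\text{ for }i\notin T\}$, and for $\abs T\ge2$ let
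\[
\tau_T(y):=\max\Big\{\ang{Qz,z}-\sum_id_i(y)z_i^2:\ z\in Z_T,\ \norm z=1\Big\}.
\]
This is the largest eigenvalue of a symmetric matrix of order $\abs T-1$.

\begin{proposition}\label{cut}
Let $y\in K$, $\abs T\ge2$ and $\tau\ge\tau_T(y)$, and put $b_i=d_i(y)-\tau$. Then
\begin{equation}\label{spectral}
f(x)\le f(y)-\tfrac12\sum_{i\in T}b_i\abs{x_i-y_i},\qquad x\in K_T(y).
\end{equation}
Consequently, every $x\in K_T(y)$ with $f(x)\ge f(y)$ belongs to $K_{T'}(y)$, where
\begin{equation}\label{fix}
T':=\Big\{i\in T:\ b_i\le\sum_{j\in T}b_j^-\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
The vector $z=x-y$ lies in $Z_T$ and satisfies $z_i=-(2y_i-1)z_i^2$. Thus
$\ang{Qy,z}=-\sum_id_i(y)z_i^2$, and
\[
f(x)-f(y)=-\sum_id_i(y)z_i^2+\tfrac12\ang{Qz,z}
\le-\tfrac12\sum_i\big(d_i(y)-\tau\big)z_i^2 .
\]
This is \eqref{spectral}. If $f(x)\ge f(y)$ and $z_i\ne0$, it gives
$b_i\le-\sum_{j\ne i}b_j\abs{z_j}\le\sum_{j\in T}b_j^-$.
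\end{proof}

The right-hand side of \eqref{spectral} is affine in the binary vector $x$. We
call \eqref{spectral} a \emph{spectral cut}. Once it has been used to fix
variables, the eigenvalue can only decrease, so it pays to repeat the
construction. This leads to Algorithm~\ref{A2}. A \emph{swap} exchanges one
selected location for one unselected location. The tolerance on $\tau$ means
that eigenvalues need only be computed approximately.

\begin{algorithm}[ht]
\caption{Cutting plane method with spectral cuts.}\label{A2}
Choose any $y\in K$ and set $T\leftarrow[n]$\;
\While{some swap increases $f(y)$}{apply to $y$ a swap with the largest increase\;}
\Repeat{$T$ is unchanged or $\abs T\le1$}{
choose $\tau$ with $0\le\tau-\tau_T(y)\le\max_{i,j}q_{ij}/(4\sqrt s)$\;
form the spectral cut \eqref{spectral} and replace $T$ by the set $T'$ of \eqref{fix}\;}
Run Algorithm~\ref{A1} on $K_T(y)$, started at $y$\;
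\end{algorithm}

\begin{theorem}\label{exact}
For every instance of \eqref{pdsp}, Algorithm~\ref{A2} terminates with an
optimal solution. It generates at most $2^{\abs T}$ tangent cuts, where $T$ is
the final set of free variables.
\end{theorem}

\begin{proof}
The first loop ends because $f(y)$ increases, and the second because $T$
shrinks. By Proposition~\ref{cut}, the final set $K_T(y)$ contains every optimal
solution. The rest is the argument of \citet{SBL22}. A point $x\in A$ has
$h(x,x)=f(x)\le\mathrm{LB}$ and is not chosen again, so there are at most
$\abs{K_T(y)}\le2^{\abs T}$ tangent cuts. At termination, \eqref{tangent} gives
$f(x)\le\min_{a\in A}h(x,a)\le\mathrm{LB}$ for all $x\in K_T(y)$.
\end{proof}

\section{Random Instances}\label{random}

From now on $s\ge2$, $1\le r\le2$, and the locations are independent and uniform
in a cube. Neither algorithm is affected by rigid motions or by positive scaling
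of $Q$. We therefore take the cube to be $[-1,1]^s$ and set $q_{ij}=q(v_i,v_j)$,
where
\[
q(v,a):=\sqrt s\,\big(\norm{v-a}^2/s\big)^{r/2}\in[0,4\sqrt s].
\]
The tolerance on $\tau$ in Algorithm~\ref{A2} is then at most $1$. Put
$\kappa=(2/3)^{r/2}\sqrt s$ and $\xi(v)=\norm v^2-s/3$, so that
\begin{equation}\label{chi}
q(v,a)=\kappa(1+\chi)^{r/2},\qquad
\chi=\frac{3}{2s}\big(\xi(v)+\xi(a)-2\ang{v,a}\big).
\end{equation}
For every $\chi\ge-1$ we have
\begin{equation}\label{taylor}
\big|(1+\chi)^{r/2}-1\big|\le\abs\chi,\qquad
\big|(1+\chi)^{r/2}-1-\tfrac r2\chi\big|\le\chi^2 .
\end{equation}
The second bound follows from Taylor's formula with integral remainder, using
$1+t\chi\ge1-t$ for $t\in[0,1]$.

Let $W$ be the matrix with zero diagonal and $W_{ij}=q_{ij}-\kappa$ for $i\ne j$.
On $K$, the functions $f(x)$ and $\frac12\ang{Wx,x}$ differ by a constant. Moreover,
\begin{equation}\label{concave}
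\ang{Wz,z}=\ang{Qz,z}+\kappa\norm z^2\le\sqrt s\norm z^2,\qquad z\in Z_{[n]}.
\end{equation}
The term $\kappa\norm z^2$ is what weakens tangent cuts when $s$ is large. The
next result records the extreme case. A deterministic example of exponential
behaviour of outer approximation was given by \citet{Hijazi}.

\begin{proposition}\label{slow}
If $s\ge200n^4\log n$, then with probability at least $1-1/n$ every run of
Algorithm~\ref{A1} on $K$ generates $\binom np$ cuts.
\end{proposition}

\begin{proof}
For $i\ne j$, $\norm{v_i-v_j}^2$ is a sum of $s$ independent terms in $[0,4]$
with mean $2/3$. By Hoeffding's inequality, with probability at least $1-1/n$ all
these sums are within $5\sqrt{s\log n}$ of $2s/3$. Then
$\abs{W_{ij}}\le0.6\kappa/n^2$ by \eqref{taylor}. It follows that
$f(x)\ge\max_Kf-0.6\kappa$ for all $x\in K$. By \eqref{tangent} and
\eqref{concave}, also $h(x,a)-f(x)\ge\kappa-0.3\kappa$ for distinct $x,a\in K$.
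So $h(x,a)>\max_Kf$, and the algorithm cannot stop before $A=K$.
\end{proof}

Let $V$ denote a further uniform point of the cube, independent of the
locations. The symbols $\Prob_V$ and $\E_V$ refer to $V$ alone. Hoeffding's lemma
and inequality give
\begin{equation}\label{hoeffding}
\E_Ve^{\ang{w,V}}\le e^{\norm w^2/2},\qquad
\Prob_V\big(\abs{\xi(V)}>\gamma\sqrt s\big)\le2e^{-2\gamma^2}
\qquad(w\in\R^s,\ \gamma\ge0).
\end{equation}
A \emph{potential} is a function $U(v)=\int q(v,a)\,\pi(da)$ on $\R^s$, where
$\pi$ is a probability measure on the cube. Potentials are convex because
$r\ge1$. We need two estimates for them, both uniform in $s$, $r$ and $\pi$. In
their proofs we use the notation
\[
m_a=\frac s3+\norm a^2,\quad X_a(v)=\xi(v)-2\ang{v,a},\quad
g_a=\sqrt s\Big(\frac{m_a}s\Big)^{r/2},\quad U_0=\int g_a\,\pi(da).
\]
Thus $\norm{v-a}^2=m_a+X_a(v)$, and both $m_a/s$ and $g_a/\sqrt s$ lie in $[1/3,4/3]$.

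\begin{lemma}\label{anti}
For every $\eta>0$ there is $\varepsilon\in(0,1]$, depending only on $\eta$, such
that $\Prob_V(\abs{U(V)-\lambda}\le\varepsilon)\le\eta$ for every potential $U$
and every $\lambda\in\R$.
\end{lemma}

\begin{proof}
We have $q(V,a)=g_a(1+X_a(V)/m_a)^{r/2}$ and $\E_VX_a(V)^2\le2s$. By \eqref{taylor},
\[
U(V)=U_0+\int\frac{rg_a}{2m_a}X_a(V)\,\pi(da)+\Theta,\qquad
\E_V\abs\Theta\le24/\sqrt s.
\]
The integral equals $\beta X_{\bar a}(V)$ for some $\beta\ge1/(8\sqrt s)$ and some
$\bar a$ in the cube. Now $X_{\bar a}(V)$ is a sum of $s$ independent centred
terms, each bounded by $3$ and of variance at least $4/45$. We apply the
Berry--Esseen theorem to this sum, and Markov's inequality to the event
$\abs\Theta>s^{-1/4}$. This bounds the probability in the lemma by an absolute
constant times $\varepsilon+s^{-1/4}$. The claim follows for all $s$ above a
bound depending only on $\eta$.

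It remains to treat a fixed $s\ge2$. If the claim fails, there are
counterexamples $(r_k,\pi_k,\lambda_k)$ with $\varepsilon_k\to0$. Along a
subsequence, $r_k$ and $\lambda_k$ converge and $\pi_k$ converges weakly. By
equicontinuity, the potentials converge uniformly on the cube. The limits
satisfy $\Prob_V(U(V)=\lambda)\ge\eta$. The boundary of the convex set
$\{U\le\lambda\}$ has measure zero, so $U(v)=\lambda$ at an interior point $v$ of
this set. However, since $s\ge2$, for each $a$ we have
$q(v+w,a)+q(v-w,a)>2q(v,a)$ for almost every $w$. Hence the mean of $U$ over any
ball centred at $v$ exceeds $\lambda$, a contradiction.
\end{proof}

Convexity turns this coarse estimate into one for arbitrarily thin shells.

\begin{lemma}\label{shell}
For every $\eta\in(0,1)$ there is $C$, depending only on $\eta$, with the
following property. Let $U$ be a potential with $\Prob_V(U(V)\le\lambda)\ge\eta$,
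let $t>0$, and let $\Omega=\{v:\abs{U(v)-\lambda}\le t\}$. Then, for $w\in\R^s$
and $\gamma\ge0$,
\[
\E_V\big[e^{\ang{w,V}}\one_\Omega(V)\big]\le Ct\,e^{\norm w^2},\qquad
\Prob_V\big(V\in\Omega,\ \abs{\xi(V)}>\gamma\sqrt s\big)\le Ct\,e^{-\gamma^2/C}.
\]
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Take $\varepsilon$ from
Lemma~\ref{anti} for $\eta/2$. If $t>\varepsilon$, both bounds follow from
\eqref{hoeffding}, so assume $t\le\varepsilon$. Put
$F_w(\ell)=\E_V[e^{\ang{w,V}}\one_{\{U(V)\le\ell\}}]$. Marginals of log-concave
functions are log-concave \citep{Prekopa}, so $F_w$ is log-concave in $\ell$. It
is continuous by Lemma~\ref{anti}. Since $F_0(\lambda-2\varepsilon)\ge\eta/2$,
the Cauchy--Schwarz inequality and \eqref{hoeffding} give
\[
F_w(\lambda-2\varepsilon)\ge\tfrac14\eta^2e^{-\norm w^2/2},\qquad
F_w\le e^{\norm w^2/2}.
\]
Comparing the slopes of $\log F_w$ on $[\lambda-t,\lambda+t]$ and on
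$[\lambda-2\varepsilon,\lambda-\varepsilon]$, we obtain
\begin{equation}\label{slope}
F_w(\lambda+t)-F_w(\lambda-t)
\le F_w(\lambda+t)\log\frac{F_w(\lambda+t)}{F_w(\lambda-t)}
\le\frac{2t}\varepsilon e^{\norm w^2/2}
\log\frac{F_w(\lambda-\varepsilon)}{F_w(\lambda-2\varepsilon)}.
\end{equation}
The last logarithm is at most $\norm w^2+\log(4/\eta^2)$, which proves the first bound.

For the second bound, let $Y(v)=s^{-1/2}\int\abs{\ang{v,a}}\,\pi(da)$. Any chord
of the function $x\mapsto x^{r/2}$ between a point of $[0,4]$ and a point of
$[1/3,4/3]$ has slope in $[1/4,2]$. So $q(v,a)-g_a$ equals $X_a(v)/\sqrt s$ times
a factor in $[1/4,2]$. Integrating over $a$, we find that on the cube
\begin{equation}\label{compare}
\abs{U-U_0}\le2\abs\xi/\sqrt s+4Y,\qquad \abs\xi/\sqrt s\le4\abs{U-U_0}+16Y.
\end{equation}
Jensen's inequality gives
$e^{\theta Y(v)}\le\int2\cosh(\theta\ang{v,a}/\sqrt s)\,\pi(da)$. We take
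$\theta=\gamma/2$ and use \eqref{hoeffding} and the first bound of the lemma to get
\begin{equation}\label{Ytail}
\Prob_V(Y(V)>\gamma)\le2e^{-\gamma^2/4},\qquad
\Prob_V(V\in\Omega,\ Y(V)>\gamma)\le Ct\,e^{-\gamma^2/4}.
\end{equation}
In particular $\Prob_V(\abs{U(V)-U_0}>\gamma)\le Ce^{-\gamma^2/C}$, by
\eqref{hoeffding} and \eqref{compare}.

We may assume that $\gamma$ is large, since otherwise the first bound with $w=0$
suffices. The last tail estimate and the hypothesis on $\lambda$ then exclude
$\lambda<U_0-\gamma/16$. If $\lambda>U_0+\gamma/16$, the same estimate gives
$F_0(\lambda-2\varepsilon)\ge1-Ce^{-\gamma^2/C}\ge1/2$, and \eqref{slope} yields
$\Prob_V(V\in\Omega)\le Ct\,e^{-\gamma^2/C}$. In the remaining case,
$\abs{U-U_0}\le\gamma/8$ on $\Omega$. By \eqref{compare}, a point of $\Omega$ in
the cube with $\abs\xi>\gamma\sqrt s$ then has $Y>\gamma/32$, and \eqref{Ytail} applies.
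\end{proof}

Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, and put $\eta=\alpha\delta/8$. Until
Theorem~\ref{main} we assume that $\alpha n\le p\le(1-\alpha)n$ and
$n\ge2/\alpha$. From here on, $C$ denotes a constant that depends only on
$\alpha$ and $\delta$ and may change from line to line.

Lemma~\ref{shell} can be applied to a location only if the potential does not
depend on that location. We therefore consider instances from which some
locations have been removed. For $y\in\{0,1\}^n$ put
\[
\Phi_y(v):=\sum_jy_j\big(q(v,v_j)-\kappa\big),
\]
so that $\Phi_y(v_i)=(Wy)_i$ whenever $y_i=0$. For $I\subset[n]$ and
$0\le p'\le n-\abs I$, let $y(I,p')$ be the lexicographically first maximizer of
$f$ among the binary vectors with $p'$ ones that vanish on $I$. Write
$x^*=y(\emptyset,p)$. The \emph{thresholds} of $y=y(I,p')$ are those of the two numbers
\[
\max\{(Wy)_j:j\notin I,\ y_j=0\},\qquad\min\{(Wy)_j:y_j=1\}
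\]
whose defining sets are nonempty. We call $I$ \emph{$t$-trapped} if
$1\le\abs I\le t$ and, for some $p'$ with $p-\abs I\le p'\le p$, the vector
$y=y(I,p')$ has a threshold $\mu'$ such that
\begin{equation}\label{trap}
\Prob_V\big(\Phi_y(V)\le\mu'+t\big)\ge\eta
\qquad\text{and}\qquad
\abs{\Phi_y(v_i)-\mu'}\le t\quad\text{for all }i\in I.
\end{equation}
This property is preserved when $t$ increases. Finally, let $G$ be the matrix
with zero diagonal and $G_{ij}=\ang{v_i,v_j}$ for $i\ne j$, and put
\[
\omega(\ell):=\sqrt\ell+\ell/\sqrt s .
\]
Note that $\omega(c\ell)\le c\,\omega(\ell)$ for $c\ge1$.

\begin{lemma}\label{good}
There are $t_0\ge3$ and $B_0\ge1$, depending only on $\alpha$ and $\delta$, such
that with probability at least $1-\delta$ the following statements hold for all
$t\ge t_0$.
\begin{itemize}
\item[\rm(i)] $\Prob_V\big(\Phi_{x^*}(V)\le\max_{x^*_j=0}(Wx^*)_j\big)\ge2\eta$.
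\item[\rm(ii)] At most $t\log^2t$ singletons are $t$-trapped.
\item[\rm(iii)] If $\{i\}$ is $t$-trapped, then $\abs{\xi(v_i)}\le B_0\sqrt{s\log t}$.
\item[\rm(iv)] If $I$ is $t$-trapped, then $\norm{G_I}\le B_0\sqrt s\,\omega(\abs I\log t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $i$, let $y=y(\{i\},p)$, and let $\Omega_i$ be the set on which $\Phi_y$
is at most the first threshold of $y$. This set is independent of $v_i$. Hence
the event
\[
\mathcal E_i:=\{v_i\in\Omega_i\text{ and }\Prob_V(V\in\Omega_i)<2\eta\}
\]
has probability at most $2\eta$. If $x_i^*=0$, then $y(\{i\},p)=x^*$. So if (i)
fails, $\mathcal E_i$ occurs for every $i$ with $x^*_i=0$, except possibly for one
index attaining the maximum in (i). By Markov's inequality, (i) fails with
probability at most $2\eta n/(n-p-1)\le\delta/2$.

Next fix $t\ge3$, a set $I$ of size $k\le t$, a value of $p'$ and one of the two
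thresholds. There are at most $2(k+1)$ ways to make the last two choices.
Condition on the locations outside $I$, which determine $y$ and $\mu'$. Let
$\Omega=\{v:\abs{\Phi_y(v)-\mu'}\le t\}$ if the first condition in \eqref{trap}
holds, and let $\Omega=\emptyset$ otherwise. With $\rho=Ct/n$ we have
\begin{equation}\label{mass}
\E_V\big[e^{\ang{w,V}}\one_\Omega(V)\big]\le\rho\,e^{\norm w^2},\qquad
\Prob_V\big(V\in\Omega,\ \abs{\xi(V)}>\gamma\sqrt s\big)\le\rho\,e^{-\gamma^2/C}.
\end{equation}
For $t\ge p/2$ this follows from \eqref{hoeffding}. For $t<p/2$ we have
$p'\ge\alpha n/2$, and we apply Lemma~\ref{shell} to the potential
$\kappa+\Phi_y/p'$, with $\lambda=\kappa+(\mu'+t)/p'$ and half-width $2t/p'$.

By \eqref{mass}, the expected number of $t$-trapped singletons is at most $Ct$.
So this number exceeds $\frac18t\log^2t$ with probability at most $C/\log^2t$.
Taking $\gamma^2$ to be a large multiple of $\log t$, we also see that, except
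with probability $C/t$, every $t$-trapped singleton has
$\abs{\xi(v_i)}\le C\sqrt{s\log t}$.

For (iv) we use a standard argument with nets and decoupling
\citep[Chapters~4 and~6]{Vershynin}. Let $\nu$ be the law of $V$, restricted to
$\Omega$ and divided by $\rho$. Its total mass is at most $1$. Take a $1/4$-net
of the unit sphere of $\R^I$ with at most $9^k$ points. For $\zeta$ in this net
and $J\subset I$, put
\[
X'=\sum_{i\in J}\zeta_iv_i,\qquad X''=\sum_{i\in I\setminus J}\zeta_iv_i .
\]
The average of $4\ang{X',X''}$ over $J$ is $\ang{G_I\zeta,\zeta}$. Therefore
$\norm{G_I}\le8\max_{\zeta,J}\abs{\ang{X',X''}}$.

By \eqref{mass}, the integral of $e^{\ang{w,X'}}$ with respect to
$\nu^{\otimes J}$ is at most $e^{\norm w^2}$. For fixed $w$ and $\ell>0$, it
follows that $\abs{\ang{w,X'}}\le2\sqrt\ell\norm w$ outside a set of measure
$2e^{-\ell}$. The same holds for $X''$. We apply the bound for $X''$, with
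$\ell+2s$ in place of $\ell$, to a $1/2$-net of the unit sphere of $\R^s$ with at
most $5^s\le e^{2s}$ points. This gives $\norm{X''}\le4\sqrt{\ell+2s}$ outside a
set of measure $2e^{-\ell}$. We then apply the bound for $X'$ with $w=X''$. By
Fubini's theorem and a union bound over $\zeta$ and $J$,
\begin{equation}\label{gram}
\norm{G_I}\le64\sqrt{\ell(\ell+2s)}\le100\sqrt s\,\omega(\ell)
\end{equation}
outside a set of $\nu^{\otimes I}$-measure $4\cdot18^ke^{-\ell}$. Take
$\ell=3k\log t$. For large $t$, the probability that some $t$-trapped set
violates \eqref{gram} is at most
\[
\sum_{k\ge1}\binom nk2(k+1)\rho^k\cdot4\cdot18^kt^{-3k}
\le\sum_{k\ge1}(C/t^2)^k\le1/t .
\]

The three failure probabilities $C/\log^2t$, $C/t$ and $1/t$ are summable over
the powers of two. Choose $t_0$ so that their sum over the powers of two
$t\ge t_0$ is at most $\delta/2$. Rounding an arbitrary $t\ge t_0$ up to a power
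of two now gives (ii)--(iv).
\end{proof}

\section{Complexity Results}\label{complexity}

We fix an instance that satisfies the conclusions of Lemma~\ref{good}. The rest
of the argument is deterministic. Define $\mu(y)$ and $c_i(y)$ by the formulas
\eqref{reduced} for $\lambda(y)$ and $d_i(y)$, with $W$ in place of $Q$. Write
\[
\mu=\mu(x^*),\qquad c_i=c_i(x^*),\qquad S(t)=\{i:c_i\le t\}.
\]
The sets $S(t)$ play the role of the core. By the choice of $\mu$, the least
reduced cost $c_{\min}$ is attained at an index $j_0$ with $x^*_{j_0}=0$, and
also at an index $j_1$ with $x^*_{j_1}=1$. In particular, $S(t)$ is never a
singleton. As in Proposition~\ref{cut},
\begin{equation}\label{gap}
f(x^*)-f(x)=\sum_{i\in\supp z}c_i-\tfrac12\ang{Wz,z},\qquad x\in K,\quad z=x-x^*.
\end{equation}

Let $B=1710B_0$. We call $t\ge3$ \emph{regular} if
\[
\abs{\xi(v_i)}\le B\sqrt{s\log t}\quad\text{for all }i\in S(t),\qquad
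\norm{G_I}\le B\sqrt s\,\omega(\abs I\log t)\quad\text{for all }I\subset S(t).
\]
Every $t\ge e^s$ is regular, since $\abs{\xi(v_i)}\le s$ and
$\norm{G_I}\le\abs Is$. Our plan is to descend from there. Regularity at large
scales makes the optimal solution stable under the removal of locations.
Stability implies that subsets of the core are trapped, and Lemma~\ref{good}
then gives regularity at smaller scales.

Put $\psi_i=3r\kappa\,\xi(v_i)/(4s)$, and define
$\widetilde W_{ij}=W_{ij}-\psi_i-\psi_j$ for all $i,j$. The matrices
$\widetilde W$ and $W$ define the same quadratic form on $Z_{[n]}$.

\begin{lemma}\label{regular}
Let $t$ be regular and $L=\log t$. For $i,j\in S(t)$ and nonempty $I\subset S(t)$,
\begin{itemize}
\item[\rm(i)] $\abs{W_{ij}}\le C\sqrt L$ and $\E_V\abs{q(V,v_i)-\kappa}\le C\sqrt L$;
\item[\rm(ii)] $\|\widetilde W_I\|\le C\omega(\abs IL)$;
\item[\rm(iii)] $\ang{Wz,z}\le C\sqrt{\abs IL}\,\norm z^2$ for all $z\in Z_I$.
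\end{itemize}
\end{lemma}

\begin{proof}
We have $\abs{G_{ij}}\le\min\{s,B\sqrt s\,\omega(2L)\}\le C\sqrt{sL}$. So for
$i\ne j$, the number $\chi$ in \eqref{chi} satisfies $\abs\chi\le C\sqrt{L/s}$.
Also, $\E_V\abs{\xi(V)}$ and $\E_V\abs{\ang{V,v_i}}$ are at most $\sqrt s$. Now
(i) follows from the first bound in \eqref{taylor}. By the second bound,
$\widetilde W_I$ is the sum of three matrices: $-\frac{3r\kappa}{2s}G_I$, a
diagonal matrix with entries $-2\psi_i$, and a matrix with entries bounded by
$CL/\sqrt s$. As $\abs{\psi_i}\le C\sqrt L$, this proves (ii). Statement (iii)
follows from (ii) if $\abs IL\le s$, and from \eqref{concave} otherwise.
\end{proof}

Let $u_0\ge t_0$ be a sufficiently large constant, depending only on $\alpha$ and
$\delta$. It is chosen last, and no constant $C$ depends on it. We use it only to
ensure finitely many inequalities that hold for all large arguments, such as
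$Ct^{14/15}\log t<4t/5$ for $t\ge u_0$. We call $u\ge u_0$ \emph{admissible} if
every $t\ge u$ is regular. Given such a $u$, we measure the distance from
$x\in K$ to $x^*$ by
\[
D(x):=\sum_{i:\,x_i\ne x_i^*}\max\{c_i,u\}.
\]
The support of $x-x^*$ is contained in $S(D(x))$ and has at most $D(x)/u$ elements.

\begin{lemma}\label{growth}
Let $u$ be admissible. Then $c_{\min}\ge-u$. If $x\in K$ has $D=D(x)\ge u^3$,
then $z=x-x^*$ satisfies
\[
\abs{\supp z}\le D^{3/5},\qquad\ang{Wz,z}\le D/10,\qquad f(x^*)-f(x)\ge4D/5 .
\]
\end{lemma}

\begin{proof}
Applying \eqref{gap} to the swap of $j_0$ and $j_1$ gives
$2c_{\min}+W_{j_0j_1}\ge0$. If $c_{\min}<0$, both indices lie in $S(u)$, so
$c_{\min}\ge-C\sqrt{\log u}\ge-u$.

Let $t\ge u$, and let $i\in S(t)\setminus\{j_0\}$ have $x^*_i=0$. Then
$y(\{i\},p)=x^*$, its first threshold is $\mu-c_{\min}$, and
$\Phi_{x^*}(v_i)=\mu-c_i$. Since $0\le c_i-c_{\min}\le2t$, Lemma~\ref{good}(i)
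shows that $\{i\}$ is $2t$-trapped. Thus $S(t)$ contains at most
$1+2t\log^2(2t)$ indices with $x^*_i=0$.

Put $k=\abs{\supp z}$ and take $t=\sqrt D$. Exactly $k/2$ indices of the support
have $x_i^*=0$, and at most $\sqrt D$ of them lie outside $S(t)$. Therefore
$k\le C\sqrt D\log^2D\le D^{3/5}$. Lemma~\ref{regular}(iii) gives
$\ang{Wz,z}\le CD^{9/10}\sqrt{\log D}\le D/10$. Finally,
\[
\sum_{i\in\supp z}c_i\ge D-2uk\ge D-2D^{14/15}\ge9D/10,
\]
and the last assertion follows from \eqref{gap}.
\end{proof}

\begin{lemma}\label{trapping}
Let $u$ be admissible, let $t\ge u$, and let $I$ be a nonempty proper subset of
$S(t)$. Put $R=(u\abs I\log t)^3$. Then $I$ is $(2t+2R^2)$-trapped.
\end{lemma}

\begin{proof}
Let $J=\{i\in I:x^*_i=1\}$ and $y=y(I,p-\abs J)$. Put $x=y+\one_J\in K$ and
$z=x-x^*$, so that $z$ vanishes on $I$. By the definition of $y$ we have
$f(y)\ge f(x^*-\one_J)$. Expanding $f$ gives
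\[
f(x^*)-f(x)\le-\ang{Q\one_J,z}=-\ang{W\one_J,z}.
\]
Suppose that $D=D(x)\ge R$. Then Lemmas~\ref{regular}(i) and~\ref{growth} imply
\[
4D/5\le C\abs ID^{3/5}\sqrt{\log t+\log D}\le CD^{14/15}\log D,
\]
which is false. Hence $D<R$. The vector $y-x^*=z-\one_J$ therefore has at most
$2R/u$ nonzero entries, all with indices in $S(\max\{t,R\})$.

Let $\Delta_j=\abs{(Wy)_j-(Wx^*)_j}$. Since $\log\max\{t,R\}\le R$ and $u$ is
large, Lemma~\ref{regular}(i) gives
\begin{equation}\label{near}
\Delta_j\le R^{3/2}\quad(j\in S(t)),\qquad
\E_V\abs{\Phi_y(V)-\Phi_{x^*}(V)}\le R^{3/2}.
\end{equation}
For an arbitrary $j$, the same lemma at the scale $\max\{t,R,c_j\}$ gives
\[
\Delta_j\le R\sqrt{R+c_j^+}\le R^2/2+c_j^+ .
\]
Put $\sigma_j=(2y_j-1)((Wy)_j-\mu)$, and let $j\notin I$. If $y_j=x_j^*$, then
$\sigma_j\ge c_j-\Delta_j\ge-u-R^2/2$. Otherwise $c_j\le R$, and
$\sigma_j\ge-c_j-\Delta_j\ge-2R-R^2/2$. Together with \eqref{near}, this shows that
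\[
\sigma_j\ge-R^2\quad(j\notin I),\qquad\abs{\sigma_j}\le t+R^2\quad(j\in S(t)).
\]

Choose $j\in S(t)\setminus I$. Among the indices $l\notin I$ with $y_l=y_j$, take
one that minimizes $\sigma_l$. Then $\mu'=(Wy)_l$ is a threshold of $y$, and
$-R^2\le\sigma_l\le\sigma_j$ gives $\abs{\mu'-\mu}\le t+R^2$. Consequently
$\abs{\Phi_y(v_i)-\mu'}\le2t+2R^2$ for all $i\in I$. Moreover, by
Lemma~\ref{good}(i), \eqref{near} and Markov's inequality, we have
\[
\Phi_y(V)\le\mu-c_{\min}+R^2\le\mu'+2t+2R^2
\]
with probability at least $2\eta-R^{-1/2}\ge\eta$. Since $\abs I\le R$, all the
requirements of the definition are met.
\end{proof}

We can now carry out the descent. Put $M_0=u_0^{30}$.

\begin{lemma}\label{core}
There is an admissible $u$ such that $\abs{S(u^{15})}\le M_0$ and
\begin{equation}\label{count}
\abs{S(t)}\le t\log^3t\qquad\text{for all }t\ge u^7 .
\end{equation}
\end{lemma}

\begin{proof}
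We first show that \eqref{count} holds for every admissible $u$. For $t\ge u^7$
we have $(u\log t)^6\le t$. As $S(t)$ is not a singleton, Lemma~\ref{trapping}
shows that each of its elements forms a $4t$-trapped singleton. By
Lemma~\ref{good}(ii), $\abs{S(t)}\le4t\log^2(4t)\le t\log^3t$.

Let $u$ be the first admissible term of the sequence $u_0,u_0^2,u_0^4,\dots$,
which exists because all $t\ge e^s$ are regular. If $u=u_0$, the result follows
from \eqref{count}. Otherwise we claim that $S:=S(u^{15})$ has at most two elements.

Suppose that $k=\abs S\ge3$. By \eqref{count}, $k\le u^{30}$. In
Lemma~\ref{trapping} with $t=u^{15}$ we then have $R^2\le u^{270}$, so every
nonempty proper subset of $S$ is $u^{285}$-trapped. Parts (iii) and (iv) of
Lemma~\ref{good} apply to these subsets. For $S$ itself, padding with zeros gives
\[
G_S=\frac1{k-2}\sum_{i\in S}G_{S\setminus\{i\}},\qquad\text{so}\qquad
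\norm{G_S}\le3\max_{i\in S}\norm{G_{S\setminus\{i\}}}.
\]
For $\sqrt u\le t\le u$ we have $S(t)\subset S$ and $\log u^{285}\le570\log t$.
Since $B=3\cdot570B_0$, every such $t$ is regular. Thus $\sqrt u$ is admissible,
contrary to the choice of $u$.
\end{proof}

We fix this $u$ and turn to the two loops of Algorithm~\ref{A2}. The first is
analysed by summing over a matching of swaps, a device also used by \citet{CEZ}.

\begin{lemma}\label{swaps}
Algorithm~\ref{A2} makes at most $n\log(2n^2\sqrt s)+1+2^{M_0}$ swaps. The
resulting point $y$ satisfies
\begin{equation}\label{costs}
c_j(y)\ge\tfrac12c_j^+-u^6\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
Consider a current point $y$ with $D=D(y)\ge u^3$. Put $z=y-x^*$ and
$\Gamma=f(x^*)-f(y)$. Match the indices $i$ with $z_i=-1$ to the indices $j$ with
$z_j=1$. The swap of a matched pair increases $f(y)$ by $(Wy)_i-(Wy)_j-W_{ij}$.
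By Lemmas~\ref{regular}(i) and~\ref{growth}, the sum of these increases is at least
\[
-\ang{Wy,z}-CD^{3/5}\sqrt{\log D}
\ge\Gamma-\tfrac12\ang{Wz,z}-D/10\ge\Gamma/2 .
\]
There are at most $n/2$ pairs, so the best swap gains at least $\Gamma/n$. Since
$1\le\Gamma\le2n^2\sqrt s$ at such points, at most $n\log(2n^2\sqrt s)+1$ swaps
start from them, and the loop does not stop at one. The points with $D(y)<u^3$
agree with $x^*$ outside $S(u^3)$. There are at most $2^{M_0}$ of them, and none
is visited twice.

Now let $y$ be the final point. If $y=x^*$, then \eqref{costs} follows from
$c_{\min}\ge-u$. Otherwise $y-x^*$ has at most $u^2$ nonzero entries, with indices
in $S(u^3)$. Define $\Delta_j$ and $\sigma_j$ as in the proof of
Lemma~\ref{trapping}. By Lemma~\ref{regular}(i),
\[
\Delta_j\le Cu^2\sqrt{\log u^3+c_j^+}\le\tfrac12u^5+\tfrac12c_j^+ .
\]
If $y_j=x_j^*$, this gives $\sigma_j\ge\frac12c_j^+-u^5$. If $y_j\ne x_j^*$, then
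$\abs{c_j}\le u^3$, and so $\abs{\sigma_j}\le u^5-\frac12c_j^+$. Each of the sets
$\{j:y_j=0\}$ and $\{j:y_j=1\}$ contains an index of the second kind. The minimum
of $\sigma_j$ over either set therefore lies in $[-u^5,u^5]$. It follows that
$\abs{\mu(y)-\mu}\le u^5$, and $c_j(y)\ge\sigma_j-u^5\ge\frac12c_j^+-2u^5$.
\end{proof}

The next lemma describes the second loop. Schoenberg's theorem alone takes care
of the first spectral cut. Every later cut reduces the scale of the free
variables to a power of its logarithm.

\begin{lemma}\label{rounds}
Let $T'$ be obtained from $T$ by a spectral cut in Algorithm~\ref{A2}.
\begin{itemize}
\item[\rm(i)] We always have $T'\subset S(\max\{u^{15},s\log^4s\})$.
\item[\rm(ii)] If $T\subset S(t)$ and $u^{15}<t\le s\log^4s$, then
$T'\subset S(\max\{u^{15},\log^{33}t\})$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $T'\subset S(H^2\log^4H)$ whenever $H\ge u^7$ and
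\begin{equation}\label{dominate}
\ang{Wz,z}\le\tfrac12\sum_ic_i^+z_i^2+H\norm z^2\qquad\text{for all }z\in Z_T.
\end{equation}
From $(Wy)_i=(Qy)_i-\kappa p+\kappa y_i$ we get $c_i(y)=d_i(y)+\kappa/2$. By
\eqref{concave}, \eqref{costs} and \eqref{dominate},
\[
\tau_T(y)+\frac\kappa2
=\max_{z\in Z_T,\ \norm z=1}\Big(\ang{Wz,z}-\sum_ic_i(y)z_i^2\Big)\le H+u^6 .
\]
Since $\tau\le\tau_T(y)+1$, the coefficients of the cut satisfy
\[
b_i=c_i(y)-(\tau+\kappa/2)\ge\tfrac12c_i^+-2H .
\]
By \eqref{count}, $\sum_{j\in T}b_j^-\le2H\abs{S(4H)}\le8H^2\log^3(4H)$. Hence
every $i\in T'$ has $c_i\le4H+16H^2\log^3(4H)\le H^2\log^4H$, as claimed.

By \eqref{concave}, condition \eqref{dominate} always holds with
$H=\max\{u^7,\sqrt s\}$. This proves (i).

For (ii), put $L=\log t$. The hypothesis implies $t\le sL^4$, so
$\abs{S(t)}L\le sL^8$ by \eqref{count}. Lemma~\ref{regular}(ii) then gives
\[
\|\widetilde W_I\|\le L^5\sqrt{\abs I}\qquad\text{for all }I\subset S(t).
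\]
Order $S(t)$ by increasing $c_i$, and let $k_i\ge1$ be the position of $i$. By
\eqref{count}, $k_i\le(c_i^++u^7)L^3$. Given $z\in Z_T$ and $m\ge0$, let $z^m$ be
the part of $z$ on the indices with $2^m\le k_i<2^{m+1}$. There are at most $2L$
such blocks. For $l\le m$, the vectors $z^l$ and $z^m$ are supported on the first
$2^{m+1}$ indices. Therefore, by the Cauchy--Schwarz inequality,
\begin{align*}
\ang{Wz,z}=\langle\widetilde Wz,z\rangle
&\le2L^5\sum_{l\le m}2^{(m+1)/2}\|z^l\|\,\|z^m\|
\le6L^6\norm z\Big(\sum_{i\in T}k_iz_i^2\Big)^{1/2}\\
&\le L^8\norm z\Big(\sum_i(c_i^++u^7)z_i^2\Big)^{1/2}
\le\tfrac12\sum_ic_i^+z_i^2+\tfrac12(u^7+L^{16})\norm z^2 .
\end{align*}
Thus \eqref{dominate} holds with $H=\max\{u^7,L^{16}\}$, and (ii) follows.
\end{proof}

We arrive at the main result. As usual, $\log^*s$ is the number of times the
logarithm must be applied to $s$ to obtain a value of at most $1$.

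\begin{theorem}\label{main}
For every $\alpha\in(0,1/2]$ and $\delta\in(0,1)$ there is $M=M(\alpha,\delta)$
with the following property. Let $s\ge2$, $1\le r\le2$ and
$\alpha n\le p\le(1-\alpha)n$, and let $v_1,\dots,v_n$ be independent and uniform
in a cube in $\R^s$. With probability at least $1-\delta$, every run of
Algorithm~\ref{A2}
\begin{itemize}
\item[\rm(i)] makes at most $n\log(2n^2\sqrt s)+M$ swaps;
\item[\rm(ii)] generates at most $2\log^*s+M$ spectral cuts, after which at most
$M$ variables are free;
\item[\rm(iii)] stops at an optimal solution of \eqref{pdsp} after at most $M$
tangent cuts.
\end{itemize}
\end{theorem}

\begin{proof}
If $n<2/\alpha$, the numbers of swaps, cuts and variables are at most $2^n$, and
there is nothing to prove. Otherwise, assume the conclusions of
Lemma~\ref{good}, which hold with probability at least $1-\delta$. Then (i) is
Lemma~\ref{swaps}.

By Lemma~\ref{rounds}(i), after the first spectral cut we have $T\subset S(t)$
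with $t=\max\{u^{15},s\log^4s\}$. As long as $t>u^{15}$, each further cut
replaces $t$ by the smaller number $\max\{u^{15},\log^{33}t\}$. Since
$(33\log\log t)^{33}\le\log t$ for $t\ge u_0$, two cuts replace $t$ by at most
$\max\{u^{15},\log t\}$. Also $s\log^4s\le e^s$. Thus $T\subset S(u^{15})$ after
at most $2\log^*s+3$ cuts, unless the loop has already stopped. If it stopped
because $T$ was unchanged, Lemma~\ref{rounds} can be applied repeatedly to the
last cut, with the same conclusion. Otherwise it stopped with $\abs T\le1$.

In all cases $\abs T\le M_0$ by Lemma~\ref{core}, and at most $M_0$ further
spectral cuts follow. This proves (ii). Theorem~\ref{exact} now gives (iii), with
at most $2^{M_0}$ tangent cuts.
\end{proof}

Theorem~\ref{main} also bounds the running time. We count operations on real
numbers, including the evaluation of powers. Forming $Q$ takes $O(n^2s)$
operations, and finding a best swap takes $O(n^2)$. Since
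$\abs{\tau_T(y)}\le2n\max_{i,j}q_{ij}$, a suitable $\tau$ can be found by
tridiagonalization and bisection in $O(n^3+n\log(ns))$ operations. The final call
to Algorithm~\ref{A1} can be carried out by enumerating a bounded number of
points. Using $\log s\le\log n+s/n$, we obtain a total of
\[
O(n^2s+n^3\log n)
\]
operations with probability at least $1-\delta$, where the implied constant
depends only on $\alpha$ and $\delta$. We may also let $\delta$ tend to zero
sufficiently slowly with $n$. Then, for fixed $\alpha$, the running time is
polynomial with probability tending to one, uniformly in $s$.

\section{Conclusions and future work}

Tangent cuts solve \eqref{pdsp} in finitely many steps, but on random instances
with many coordinates they can require complete enumeration. A local search
followed by spectral cuts removes this dependence on the dimension and keeps the
method exact on all instances. With any prescribed probability, the problem left
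to the tangent cuts has bounded size.

The result has clear limits. The constant $M$ comes partly from a compactness
argument and is far too large to predict practical running times. We have not
tested the algorithm numerically. The bounds hold in probability, and we do not
prove a bound on the expected running time. The proof also requires $r\ge1$,
through the convexity of potentials, and it requires $p/n$ to stay away from $0$
and $1$. It would be interesting to treat $r<1$, and to determine how small $p$
can be before random instances in high dimension become difficult.

\end{document}
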